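# Spherical-Design Oracles for Non-Smooth Optimisation: Guarantees for All Semidefinite-Representable Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spherical-design oracle replaces the random directions of a zeroth-order method by a fixed spherical $t$-design. Its existing analysis requires a differentiable objective. We analyse it on every convex function whose epigraph is a projection of an $m\times m$ linear matrix inequality, with no assumption on the coefficients or the conditioning of that inequality. Once $t$ exceeds a polylogarithmic threshold, every $t$-design reproduces the ball-smoothed gradient up to $\mathrm{polylog}(mdt)\,t^{-2/3}$ times the Gaussian width of the nearby subgradients, plus a lower-order term. The resulting deterministic method converges at the subgradient rate to a neighbourhood of the optimum. The proof shows that every such function lies between two low-degree polynomials with nearly equal means. The same theorem implies that semidefinite representations of the correlation polytope on $n$ variables have size $\exp(\Omega(n^{2/5}))$.

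## 1 Introduction

We study the problem

$$\min_{x\in\mathcal X} f(x),\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is compact and convex, $f:\mathbb R^d\to\mathbb R$ is convex but need not be differentiable, and only values of $f$ can be observed.

Zeroth-order (ZO) methods for (1) usually average finite differences over random directions. Farzin, Pun, Braun and Shames [1] proposed averaging over a spherical $t$-design instead, which removes the sampling variance. They bound the bias for objectives with a Lipschitz gradient or higher smoothness. They also observe that the method behaves well on a maximum of quadratics, and leave the non-differentiable case open.

This is the case in which smoothing matters most. For a smooth objective, any $2$-design becomes accurate as the smoothing radius tends to zero. A kink looks the same at every scale, so shrinking the radius does not help. The design must then integrate a function that is not a polynomial, although it is defined only through polynomial moments. For arbitrary convex functions it cannot do so: a convex function can be built around the design so that the oracle misses its slope (Proposition 9).

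We show that every such counterexample needs a very large semidefinite description. Designs of modest strength therefore handle maxima of quadratics, largest eigenvalues, and optimal values of linear and semidefinite programs, with an error proportional to the width of their subgradients. These functions can have exponentially or infinitely many pieces. The semidefinite description is used only in the analysis, and one design serves the whole class.

### 1.1 Related work

**Non-smooth ZO methods.** Randomised smoothing is analysed in [2, 3, 4]. For adaptive methods with exact values, Protasov [5] gives an upper bound, and Kerger [6] and Zhang et al. [7] give lower bounds. Our question concerns a fixed linear stencil. Khan and Yuan [8] show that centred directional derivatives along the axes give a subgradient in two dimensions, and that this fails in three. For a support function, the smoothed gradient at the origin is the Steiner point. The deterministic quadrature for that point in [9] uses exponentially many nodes.

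**Designs and moment matching.** Spherical designs were introduced in [10]. The functions that all moment-matching measures integrate accurately are those admitting sandwiching polynomials [11]. Such results are known for halfspaces [12], for functions of $J$ halfspaces with degree polynomial in $J$ [13], and for polynomial threshold functions [14]. Arunachalam and Yao [15] construct a particular pseudorandom generator for a restricted family of spectrahedra. We allow arbitrary spectrahedra and their projections, and the degree is polylogarithmic in their size.

**Semidefinite lifts.** A semidefinite representation factorises the slack function [16, 17, 18], and the factors can be normalised [19]. The idea of replacing a factor by a low-degree square is due to Lee, Raghavendra and Steurer [20]; see also [21]. Their approximation is accurate against a family of test functions. We need an exponentially accurate approximation in $L^2$, which we obtain by alternating Gaussian noise with the map $Z\mapsto4(Z-Z^2)$. The complex-analytic approximation step follows Mendel and Naor [22] and Eskenazis and Ivanisvili [23].

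### 1.2 Contributions

There are three contributions.

1. We construct sandwiching polynomials for every semidefinite-representable convex function (Theorem 6).
2. We bound the bias of the design oracle on this class and prove convergence of the resulting method (Theorems 7 and 8). This includes the maxima of quadratics considered in [1].
3. We show that a dependence on the representation size is necessary (Proposition 9). We also use designs to bound that size from below (Theorem 10). For the correlation polytope this gives the exponent $2/5$, compared with $2/13$ in [20].

Section 2 collects the background. Section 3 proves the sandwich theorem and the bias bound, and Section 4 treats convergence. Section 5 examines the representation size, and Section 6 concludes.

### Notation

We assume $d\ge3$. The measure $\sigma$ is the uniform probability measure on $\mathbb S^{d-1}$, and $\gamma$ is the standard Gaussian measure on $\mathbb R^d$. Unlabelled integrals are taken with respect to $\sigma$. The closed ball of radius $r$ about $x$ is $B_r(x)$, and $B_r=B_r(0)$. For symmetric matrices, $\langle P,Q\rangle=\operatorname{tr}(PQ)$, and $\|\cdot\|_F$ is the Frobenius norm. The $L^p$ norm of a matrix-valued function is that of its Frobenius norm. Operators on functions act entrywise. The support function of $C$ is $h_C(y)=\sup_{g\in C}\langle g,y\rangle$.

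## 2 Preliminaries

Proofs of the lemmas in this section are in Appendix A.

### 2.1 Ball smoothing and the design oracle

A probability measure $\nu$ on $\mathbb S^{d-1}$ has *strength $t$* if $\int p\,d\nu=\int p\,d\sigma$ for all polynomials $p$ of degree at most $t$. A *spherical $t$-design* is a finite family $\mathcal U=\{u_1,\dots,u_N\}$ whose uniform measure has strength $t$. Such designs exist with $N\le\binom{d+t}{t}^2\le(d+1)^{2t}$ [24].

For $\mu>0$, let $f_\mu(x)$ be the mean of $f$ over $B_\mu(x)$. Its gradient [2] and the oracle of [1] are

$$\nabla f_\mu(x)=\frac d\mu\int f(x+\mu u)\,u\,d\sigma(u),\qquad \widehat g(x)=\frac{d}{2N\mu}\sum_{i=1}^N\bigl(f(x+\mu u_i)-f(x-\mu u_i)\bigr)u_i.\tag{2}$$

We use two standard estimates. If $\nu$ has strength at least $2$, then $\int\langle u,e\rangle^2d\nu=1/d$ for unit vectors $e$. By Cauchy–Schwarz, every bounded function $\xi$ satisfies

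$$\Bigl\|d\int\xi(u)\,u\,d\nu(u)\Bigr\|\le\sqrt d\,\sup|\xi|.\tag{3}$$

Also, $\int e^{\langle a,u\rangle}d\sigma\le e^{\|a\|^2/(2d)}$, which gives

$$\int\max_{j\le J}\langle a_j,u\rangle\,d\sigma\le\sqrt{\frac{2\log J}{d}}\,\max_j\|a_j\|.\tag{4}$$

### 2.2 Semidefinite representations

**Definition 1.** A convex set has *size $m$* if it equals $\{\pi(z):z\in\mathbb R^q,\ \mathcal L(z)\succeq0\}$ for some $q$ and some affine maps $\pi$ and $\mathcal L$, where $\mathcal L(z)$ is a symmetric $m\times m$ matrix. A convex function has size $m$ if its epigraph does.

Affine images and intersections with affine subspaces preserve size $m$. Many examples are collected in [25].

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is convex, has size $m$, and is $L$-Lipschitz on $\mathcal X+B_{3\mu}$, with $L>0$.

The next lemma adapts the factorisation and normalisation results of [17, 18, 19] to functions.

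**Lemma 1.**

(i) Let $F:\mathbb R^d\to\mathbb R$ be convex, of size $m$, and $L$-Lipschitz on $B_3$. There are Borel maps $g,P,Q$ on $B_2$, with $g(v)\in\partial F(v)$ and with $P(y),Q(v)$ positive semidefinite of order $m$, such that for all $y,v\in B_2$,

$$F(y)-F(v)-\langle g(v),y-v\rangle=\langle P(y),Q(v)\rangle,\qquad\operatorname{tr}P(y)\le m,\qquad\operatorname{tr}Q(v)\le8L.\tag{5}$$

(ii) If a nonempty compact convex set $C$ has size $m$, then $h_C$ has size $m+1$.

### 2.3 The Gaussian noise operator

For $\rho\in[0,1]$, define $T_\rho h(x)=\mathbb E\,h(\rho x+\sqrt{1-\rho^2}\,G)$, where $G\sim\gamma$. These operators satisfy $T_\rho T_{\rho'}=T_{\rho\rho'}$ and contract $L^2(\gamma)$. They preserve pointwise semidefinite inequalities and do not increase the degree of a polynomial. The operator $T_\rho$ multiplies the Hermite component of degree $j$ by $\rho^j$. This rule defines $T_z$ on polynomials for complex $z$.

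**Proposition 2** (Weissler [26], Epperson [27]). If $|z|<1$ and $\bigl|\arg\frac{1-z}{1+z}\bigr|\le\pi/3$, then $\|T_zh\|_{L^4(\gamma)}\le\|h\|_{L^4(\gamma)}$ for every polynomial $h$, in every dimension.

**Lemma 3.** Let $0<\rho<1$, $w=(1-\rho)/(1+\rho)$, and $n\in\mathbb N$. For every real $h\in L^4(\gamma)$ there is a real polynomial $p$ of degree at most $n$ with

$$\|T_\rho h-p\|_{L^4(\gamma)}\le\exp(-2nw^{3/2})\,\|h\|_{L^4(\gamma)}.$$

## 3 Spherical Design Oracle for Non-Smooth Objectives

### 3.1 Positive polynomial approximation

The main step is that a small amount of noise makes any bounded positive semidefinite function extremely close to a positive semidefinite polynomial. Each round of the proof removes a square and leaves a remainder four times smaller. Fresh noise then smooths that remainder, so the degrees do not multiply from round to round.

**Lemma 4.** Let $H$ be a Borel function on $\mathbb R^d$ with symmetric $m\times m$ values and $0\preceq H\preceq I$. Let $k,n\ge1$, let $\rho,w$ be as in Lemma 3, and put $\zeta=\exp(-2nw^{3/2})$. There is a matrix polynomial $S$ of degree at most $2n$, positive semidefinite at every point, such that

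$$\|T_{\rho^k}H-S\|_{L^2(\gamma)}\le\sqrt m\,4^{-k}+4m^2\zeta.$$

*Proof.* Write $T=T_\rho$, and define

$$H_0=H,\qquad\Phi_j=TH_j,\qquad H_{j+1}=4(\Phi_j-\Phi_j^2).$$

The map $s\mapsto4s(1-s)$ sends $[0,1]$ into itself. By induction, $0\preceq H_j\preceq I$ and $0\preceq\Phi_j\preceq I$ for all $j$. Iterating the identity $TH_j=\Phi_j^2+\frac14H_{j+1}$ gives

$$T^kH=\sum_{j=0}^{k-1}4^{-j}\,T^{k-1-j}(\Phi_j^2)+4^{-k}H_k.\tag{6}$$

Each entry of $H_j$ is bounded by $1$ in absolute value. Lemma 3 gives a symmetric matrix polynomial $p_j$ of degree at most $n$ such that each entry of $E_j=\Phi_j-p_j$ has $L^4$ norm at most $\zeta$. Hence

$$\|E_j\|_{L^4}^2=\Bigl\|\sum_{a,b}(E_j)_{ab}^2\Bigr\|_{L^2}\le m^2\zeta^2.$$

Since $\Phi_j^2-p_j^2=\Phi_jE_j+E_j\Phi_j-E_j^2$, it follows that

$$\|\Phi_j^2-p_j^2\|_{L^2}\le2m\zeta+m^2\zeta^2\le3m^2\zeta.$$

Set $S=\sum_{j=0}^{k-1}4^{-j}T^{k-1-j}(p_j^2)$. It is positive semidefinite everywhere and has degree at most $2n$. Subtract it from (6). The claim follows because $T$ contracts $L^2$, $\sum_j4^{-j}\le4/3$, and $\|H_k\|_F\le\sqrt m$. ∎

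We now move this statement to the sphere and remove the dependence of the approximating operator on $H$.

**Lemma 5.** Let $0<\delta\le1/2$ and let $k\ge1$ be an integer. There are an integer $n$ with $k\le n\le86k^{5/2}\delta^{-3/2}$, a number $\kappa\in[1-\delta,1]$, and a self-adjoint contraction $\mathcal A$ of $L^2(\sigma)$ with the following properties.

(i) The range of $\mathcal A$ consists of polynomials of degree at most $n$. Moreover, $\mathcal A1=1$, and $\mathcal A\ell=\kappa\ell$ for every linear function $\ell$.

(ii) Let $H$ be a Borel function on $\mathbb S^{d-1}$ with symmetric $m\times m$ values and $0\preceq H\preceq I$. There is a polynomial $r\ge0$ of degree at most $2n$ such that

$$\mathcal AH(u)\succeq-r(u)I\quad\text{for every }u\in\mathbb S^{d-1},\qquad\int r\le\tau:=5m^24^{-k}.$$

*Proof.* Put $\rho=1-\delta/(6k)$, $n_0=\lceil k(12k/\delta)^{3/2}\rceil$, and $n=2n_0$. Then $n$ lies in the stated range and $\varrho:=\rho^k\ge1-\delta/6$. Also $w\ge\delta/(12k)$, so $\exp(-2n_0w^{3/2})\le4^{-k}$.

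Let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$. Set $U=G/\|G\|$ and $U'=G'/\|G'\|$, and define $Kh(u)=\mathbb E[h(U')\mid U=u]$. The pair $(U,U')$ is exchangeable and its law is orthogonally invariant. Thus $K$ is a self-adjoint contraction that fixes constants and acts by a scalar on each space of spherical harmonics. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $n$, and put $\mathcal A=\Pi K=K\Pi$.

*(i)* The scalar on linear functions is $\kappa=\mathbb E\langle U,U'\rangle$. The Dunkl–Williams inequality [28] gives

$$\|U-U'\|\le\frac{2\|G-G'\|}{\|G\|+\|G'\|}\le\frac{2\|G-G'\|}{\|G+G'\|}.$$

The vectors $G-G'$ and $G+G'$ are independent, and $\mathbb E\|G\|^{-2}=1/(d-2)$. Therefore

$$1-\kappa=\tfrac12\mathbb E\|U-U'\|^2\le2\,\frac{1-\varrho}{1+\varrho}\,\frac d{d-2}\le6(1-\varrho)\le\delta.$$

*(ii)* Extend $H$ by $\bar H(x)=H(x/\|x\|)$, and let $\chi$ have the law of $\|G\|$. Since $\|G\|$ is independent of $U$, we have $KH(u)=\mathbb E[(T_\varrho\bar H)(\chi u)]$.

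Apply Lemma 4 to $\bar H$ with degree parameter $n_0$, and put $S_0(u)=\mathbb E\,S(\chi u)$. This is a positive semidefinite polynomial of degree at most $n$. Jensen's inequality gives $\|KH-S_0\|_{L^2(\sigma)}\le\tau$. The polynomial $R=\mathcal AH-S_0=\Pi(KH-S_0)$ therefore satisfies $\|R\|_{L^2(\sigma)}\le\tau$. Take

$$r=\frac\tau2+\frac{\|R\|_F^2}{2\tau}.$$

Then $\int r\le\tau$ and $r\ge\|R\|_F$. Hence $\mathcal AH=S_0+R\succeq-rI$ at every point of the sphere. ∎

### 3.2 Sandwiching polynomials

We apply Lemma 5 once to each factor in (5). The factor $P$ produces an upper polynomial, and the factor $Q$ produces a lower one.

**Theorem 6.** Let $F:\mathbb R^d\to\mathbb R$ be convex, of size $m$, and $L$-Lipschitz on $B_3$, with $L>0$. Put

$$W=\int\bigl(F(3u)-F(0)\bigr)\,d\sigma(u).$$

For every $0<\delta\le1/2$ and every integer $k\ge1$, there are polynomials $p_-,p_+$ of degree at most $172k^{5/2}\delta^{-3/2}$ such that $p_-\le F\le p_+$ everywhere on $\mathbb S^{d-1}$ and

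$$\int(p_+-p_-)\le3\delta W+80Lm^34^{-k}.\tag{7}$$

Consequently, every measure $\nu$ of strength $t\ge180k^{5/2}\delta^{-3/2}$ satisfies

$$\Bigl|\int F\,d\nu-\int F\,d\sigma\Bigr|\le3\delta W+80Lm^34^{-k}.\tag{8}$$

*Proof.* Take $g,P,Q$ from Lemma 1 and $\mathcal A,n,\kappa,\tau$ from Lemma 5. Put $a=1/\kappa\in[1,2]$. Note that $\|g\|\le L$ on $B_2$.

*Upper polynomial.* Let $H(u)=P(au)/m$, and let $r$ be the polynomial that Lemma 5 associates with $H$. Fix $v\in B_2$, put $y=au$ in (5), and apply $\mathcal A$ in the variable $u$. Write $q_+=\mathcal A[F(a\,\cdot)]$. Since $a\kappa=1$,

$$q_+(u)-F(v)-\langle g(v),u-v\rangle=m\langle\mathcal AH(u),Q(v)\rangle\ge-8Lm\,r(u).$$

The equality is between polynomials in $u$, so it holds at every point of the sphere. The polynomials $q_+$ and $r$ do not depend on $v$. We may therefore take $v=u$, which gives

$$F\le p_+:=q_++8Lm\,r.$$

*Lower polynomial.* Let $H'(u)=Q(au)/(8L)$, with associated polynomial $r'$. Define

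$$\beta(u)=g(au),\qquad\alpha(u)=F(au)-a\langle\beta(u),u\rangle.$$

Fix $y\in B_2$, put $v=au$ in (5), and apply $\mathcal A$ in $u$. This gives

$$F(y)-\mathcal A\alpha(u)-\langle\mathcal A\beta(u),y\rangle=8L\langle P(y),\mathcal AH'(u)\rangle\ge-8Lm\,r'(u).$$

Take $y=u$ and write $q_-(u)=\mathcal A\alpha(u)+\langle\mathcal A\beta(u),u\rangle$. Then

$$F\ge p_-:=q_--8Lm\,r'.$$

Both $p_+$ and $p_-$ have degree at most $2n$.

*The gap.* Let $\varphi(u)=\langle\beta(u),u\rangle$. The definitions give

$$q_+-q_-=a\,\mathcal A\varphi-\langle\mathcal A\beta,u\rangle.\tag{9}$$

By self-adjointness and Lemma 5(i), $\int(q_+-q_-)=(a-\kappa)\int\varphi$. Here $0\le a-\kappa\le3\delta$, because $1-\delta\le\kappa\le1$ and $\delta\le1/2$.

Convexity gives

$$\frac{F(au)-F(0)}a\le\varphi(u)\le\frac{F(3u)-F(au)}{3-a}.$$

Jensen's inequality gives $\int F(au)\ge F(0)$, and $3-a\ge1$. Hence $0\le\int\varphi\le W$. Therefore $\int(p_+-p_-)\le3\delta W+16Lm\tau$, which is (7).

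Both integrals in (8) lie between $\int p_-$ and $\int p_+$, which proves (8). ∎

With $\delta$ fixed and $k$ a sufficiently large multiple of $\log m$, the degree is $O(\log^{5/2}m)$. It does not depend on $d$.

**Remark 1** (Level sets). Suppose that $F$ is also nonnegative and positively homogeneous, and let $s\ge0$ and $\epsilon>0$. The functions $(F-s)_+$ and $(F-s-\epsilon)_+$ have size $m+1$, and their parameter $W$ is at most $3\int F$. Applying (8) to both gives

$$\nu(F\ge s+\epsilon)\le\sigma(F>s)+\frac2\epsilon\Bigl(9\delta\int F+80L(m+1)^34^{-k}\Bigr).$$

The same bound holds with $\nu$ and $\sigma$ exchanged. Designs therefore also reproduce the measure of the sets $\{F\le s\}$, which are projected spectrahedra, up to a small dilation.

### 3.3 Bias of the central difference oracle

The scale of the bias is set by

$$\omega(x)=\frac{\sqrt d}{\mu}\int\bigl(f(x+3\mu u)-f(x)\bigr)\,d\sigma(u)\ge0.$$

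Let $\mathcal G$ be the set of subgradients of $f$ on $B_{3\mu}(x)$. Then $f(x+3\mu u)-f(x)\le3\mu h_{\mathcal G}(u)$. Since $\sqrt d\le1.1\,\mathbb E\|G\|$ for $d\ge3$, we get $\omega(x)\le4\,\mathbb E\,h_{\mathcal G}(G)$. Thus $\omega(x)$ is at most four times the Gaussian width of $\mathcal G$.

**Theorem 7** (Bias of the oracle). Let Assumption 1 hold, and let $\mathcal U$ be any spherical $t$-design. Put $k=\lceil\log_4(326\,m^3dt)\rceil$, and suppose that $t\ge510k^{5/2}$. Then, for every $x\in\mathcal X$,

$$\|\widehat g(x)-\nabla f_\mu(x)\|\le770\,\omega(x)\,\frac{k^{13/6}}{t^{2/3}}+\frac Lt.\tag{10}$$

*Proof.* Put $F(y)=f(x+\mu y)/\mu$ and $\delta=(180k^{5/2}/t)^{2/3}\le1/2$. Theorem 6 applies to $F$ with $W=\omega(x)/\sqrt d$. We keep the notation of its proof and note that $t\ge2n+2$ and $t\ge2k$.

Let $\nu$ give mass $1/(2N)$ to each of the points $\pm u_i$. It has strength $t$, and (2) gives

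$$\widehat g(x)-\nabla f_\mu(x)=d\int F(u)\,u\,d(\nu-\sigma)(u).$$

Fix a unit vector $e$. Write $u_e=\langle u,e\rangle$ and $\Delta=p_+-p_-$. The polynomial $p_-u_e$ has degree at most $t$, and $0\le F-p_-\le\Delta$. Hence

$$\Bigl|\int Fu_e\,d(\nu-\sigma)\Bigr|\le\int\Delta|u_e|\,d\nu+\int\Delta|u_e|\,d\sigma.\tag{11}$$

Let $\lambda$ be either $\nu$ or $\sigma$, and put $\theta=4\sqrt{k/d}$. We have

$$\int u_e^{2k}\,d\lambda=\frac{(2k-1)!!}{d(d+2)\cdots(d+2k-2)}\le\Bigl(\frac kd\Bigr)^k.$$

Markov's inequality gives $\lambda(|u_e|>\theta)\le16^{-k}$. The polynomial $(q_+-q_-)^2$ has degree at most $2n+2$. By (9) and the contraction property of $\mathcal A$,

$$\|q_+-q_-\|_{L^2(\lambda)}=\|q_+-q_-\|_{L^2(\sigma)}\le3L.$$

At every point of the sphere,

$$\Delta|u_e|\le\min\{\theta,1\}\,\Delta+|q_+-q_-|\,\mathbf 1_{\{|u_e|>\theta\}}+8Lm(r+r').$$

Integrate this inequality. The polynomials $\Delta,r,r'$ have the same integrals under $\lambda$ as under $\sigma$. Using (7) for the first term and Cauchy–Schwarz for the second gives

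$$\int\Delta|u_e|\,d\lambda\le3\theta\delta W+80Lm^34^{-k}+3L4^{-k}+80Lm^34^{-k}.$$

Substitute this into (11), multiply by $d$, and maximise over $e$. We obtain

$$\|\widehat g(x)-\nabla f_\mu(x)\|\le24\sqrt k\,\delta\,\omega(x)+326\,Ldm^34^{-k}.$$

The choices of $k$ and $\delta$ now give (10). ∎

**Example 1** (Maximum of quadratics). Let $f=\max_{j\le J}f_j$, where the $f_j$ are quadratics with $0\preceq\nabla^2f_j\preceq\Lambda I$ and $\|\nabla f_j\|\le L$ on $\mathcal X+B_{3\mu}$. Schur complements show that $f$ has size $J(d+1)$. By (4),

$$\omega(x)\le3L\sqrt{2\log J}+\tfrac92\sqrt d\,\mu\Lambda.$$

For $\mu\Lambda\sqrt d\le L$ and $0<\epsilon<1$, a strength $t=O\bigl(\epsilon^{-3/2}\log^4(Jd/\epsilon)\bigr)$ makes the bias at most $\epsilon L$. This holds at every point of $\mathcal X$, including the kinks, however small $\mu$ is.

**Example 2** (Largest eigenvalue). The function $f(x)=\lambda_{\max}(A_0+\sum_ix_iA_i)$, with symmetric matrices of order $m$, has size $m$. Put $\varsigma=\|\sum_iA_i^2\|^{1/2}$, which is a Lipschitz constant for $f$. The bound $\mathbb E\lambda_{\max}(\sum_iG_iA_i)\le\varsigma\sqrt{2\log m}$ [29] gives $\omega(x)\le5\varsigma\sqrt{\log m}$. A strength $O\bigl(\epsilon^{-3/2}\log^4(md/\epsilon)\bigr)$ thus gives bias at most $\epsilon\varsigma$.

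**Remark 2** (Non-convex objectives). Both expressions in (2) are linear in $f$. Suppose that $f=f_1-f_2+\xi$ on $B_\mu(x)$, where $f_1$ and $f_2$ satisfy the hypotheses of Theorem 7 and $|\xi|\le\xi_0$. By (3), the bias for $f$ is at most the sum of the two bounds (10) plus $2\sqrt d\,\xi_0/\mu$. This covers $f=h\circ c$ with $h$ convex, Lipschitz and of size $m$, and $c\in C^{1,1}$, because linearising $c$ gives $\xi_0=O(\mu^2)$.

## 4 Convergence Analysis

Consider the projected form of the iteration in [1],

$$x_{j+1}=\operatorname{proj}_{\mathcal X}\bigl(x_j-\eta\,\widehat g(x_j)\bigr),\qquad x_0\in\mathcal X.\tag{12}$$

Let $x^\star$ solve (1), let $f^\star=f(x^\star)$, and let $D>0$ be the diameter of $\mathcal X$. Part (ii) below is an estimate of the input-to-state type used in [1].

**Theorem 8.** Under the hypotheses of Theorem 7, let $b$ be the supremum over $\mathcal X$ of the right-hand side of (10).

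(i) With $\eta=D/((L+b)\sqrt M)$, the mean $\bar x$ of $x_0,\dots,x_{M-1}$ satisfies

$$f(\bar x)-f^\star\le\frac{D(L+b)}{\sqrt M}+Db+\mu L.$$

(ii) Suppose that $f(x)-f^\star\ge\frac\alpha2\|x-x^\star\|^2$ on $\mathcal X$ for some $\alpha>0$, and that $0<\eta\le2/\alpha$. Then, for all $j$,

$$\|x_j-x^\star\|^2\le\Bigl(1-\frac{\eta\alpha}2\Bigr)^j\|x_0-x^\star\|^2+\frac{4b^2}{\alpha^2}+\frac{4\mu L+2\eta(L+b)^2}{\alpha}.$$

*Proof.* The function $f_\mu$ is convex, and on $\mathcal X$ it satisfies $f\le f_\mu\le f+\mu L$ and $\|\nabla f_\mu\|\le L$. Hence

$$\langle\nabla f_\mu(x_j),x_j-x^\star\rangle\ge f(x_j)-f^\star-\mu L.$$

Put $e_j=\|x_j-x^\star\|$. Theorem 7 and the non-expansiveness of the projection give

$$e_{j+1}^2\le e_j^2-2\eta\bigl(f(x_j)-f^\star-\mu L\bigr)+2\eta be_j+\eta^2(L+b)^2.\tag{13}$$

*(i)* Bound $2\eta be_j$ by $2\eta bD$, sum (13) over $j<M$, and apply Jensen's inequality.

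*(ii)* Insert the growth condition and $2be_j\le\frac\alpha2e_j^2+2b^2/\alpha$ into (13). This gives

$$e_{j+1}^2\le(1-\eta\alpha/2)\,e_j^2+\eta\bigl(2\mu L+2b^2/\alpha+\eta(L+b)^2\bigr).$$

Iterating proves the claim. ∎

## 5 The Role of the Representation Size

### 5.1 General convex objectives

Convexity, a Lipschitz bound and a small width do not by themselves imply a bound like (10).

**Proposition 9.** Let $\mathcal U$ be a design of strength at least $2$ with $N$ points, and let $\mu>0$. There is a $2$-Lipschitz maximum $f$ of at most $2N$ affine functions with $\omega(0)\le3\sqrt{2\log(2N)}$ and

$$\|\widehat g(0)-\nabla f_\mu(0)\|\ge1-2\sqrt{\frac{\log(2N)}d}-\frac{\log(2N)}{\sqrt d}.$$

*Proof.* Put $\mathcal V=\mathcal U\cup(-\mathcal U)$ and $\theta^2=4\log(2N)/d$. For a unit vector $e$, we have $\sigma(|\langle v,e\rangle|>\theta)\le2e^{-d\theta^2/2}=2(2N)^{-2}$. There are fewer than $(2N)^2/2$ pairs of distinct points in $\mathcal V$. Hence some unit vector $v$ satisfies

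$$|\langle v,u-u'\rangle|\le\theta\|u-u'\|\qquad\text{for all }u,u'\in\mathcal V.$$

Taking $u'=-u$ gives $|\langle v,u\rangle|\le\theta$ on $\mathcal V$.

Define $f(x)=\max_{u\in\mathcal V}\langle u+v,x-\mu u\rangle$. The bound on $\omega(0)$ follows from (4). For $u'\in\mathcal V$,

$$\frac{f(\mu u')}{\mu}=\max_{u\in\mathcal V}\Bigl(\langle v,u'-u\rangle-\tfrac12\|u-u'\|^2\Bigr)\in\bigl[0,\theta^2/2\bigr].$$

By (3), $\|\widehat g(0)\|\le\sqrt d\,\theta^2/4=\log(2N)/\sqrt d$. Every subgradient $g$ of $f$ satisfies $\langle g,v\rangle\ge1-\theta$. The same is true of $\nabla f_\mu(0)$, which is an average of subgradients. ∎

Take $t=\lfloor d^{1/3}\rfloor$ and $N\le(d+1)^{2t}$. The bias in Proposition 9 is then at least $1-o(1)$, whereas $\omega(0)\,t^{-2/3}\log^c d\to0$ for every fixed $c$. The dependence on $m$ therefore cannot be removed from Theorem 7.

### 5.2 Lower bounds on semidefinite size

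Theorem 6 also works in the opposite direction: a convex function that a design integrates badly must have large size.

**Theorem 10.** Let $C\subseteq B_1$ be a nonempty compact convex set of size $m$. Suppose that $\int h_C\,d\sigma\le1/4$ and that $\int h_C\,d\nu\ge3/4$ for some measure $\nu$ of strength $t$. Then

$$(m+1)^3\ge\frac1{320}\,4^{\lfloor(t/4860)^{2/5}\rfloor}.\tag{14}$$

In particular, the following hold.

(i) Every semidefinite representation of the convex hull of a spherical $t$-design with at most $e^{d/32}$ points satisfies (14).

(ii) Every semidefinite representation of $\mathrm{COR}_n=\operatorname{conv}\{zz^\top:z\in\{0,1\}^n\}$ has size $\exp(\Omega(n^{2/5}))$.

*Proof.* Let $k=\lfloor(t/4860)^{2/5}\rfloor$. If $k=0$, then (14) is trivial. Otherwise apply (8) to $h_C$ with $\delta=1/9$. This function has size $m+1$ by Lemma 1(ii), and it has $L=1$ and $W\le3/4$. We obtain $\frac12\le\frac14+80(m+1)^34^{-k}$, which is (14).

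*(i)* The support function equals $1$ at every design point. Its $\sigma$-mean is at most $1/4$ by (4).

*(ii)* Gallager's theorem on regular low-density parity-check codes [30] gives a constant $c>0$ with the following property. For every sufficiently large multiple $d$ of $75$, there is a binary matrix $Z$ with $d/25$ rows and $d$ columns such that each column contains three ones and any $t=\lfloor cd\rfloor$ columns are linearly independent over $\mathbb F_2$.

For $y\in\mathbb F_2^{d/25}$, define $s(y)\in\{\pm1\}^d$ by $s_i(y)=(-1)^{(Z^\top y)_i}$. Let $C=\operatorname{conv}\{s(y)/\sqrt d\}$. By (4),

$$\int h_C\,d\sigma\le\sqrt{2\log2/25}<\tfrac14.$$

Draw $y$ uniformly and $\vartheta\sim\sigma$ independently, and let $\nu$ be the law of $(s_i(y)|\vartheta_i|)_{i\le d}$. Any $t$ of the signs are independent and uniform. Thus a monomial of degree at most $t$ has $\nu$-mean zero if one of its exponents is odd, and otherwise has the same mean as under $\sigma$. So $\nu$ has strength $t$. Moreover,

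$$\int h_C\,d\nu\ge\sqrt d\,\mathbb E|\vartheta_1|\ge\sqrt{2/\pi}>\tfrac34.$$

By (14), every representation of $C$ has size $\exp(\Omega(d^{2/5}))$.

It remains to obtain $C$ from a correlation polytope. Introduce binary variables $y_j$, $o_i$ and $c_i$, where $j\le d/25$ and $i\le d$. Collect them in a vector $z\in\{0,1\}^n$, for any $n\ge3d$, leaving the other coordinates unused. Since $z_a^2=z_a$, the nonnegative expression

$$\sum_{i=1}^d\Bigl(\sum_jZ_{ji}y_j-o_i-2c_i\Bigr)^2$$

is a linear function of $zz^\top$. It vanishes exactly when $o_i$ and $c_i$ are the parity and carry bits of $\sum_jZ_{ji}y_j$ for every $i$. Its zero set is a face of $\mathrm{COR}_n$, and the affine map with coordinates $(1-2o_i)/\sqrt d$ sends this face onto $C$. A representation of $\mathrm{COR}_n$ therefore gives one of $C$ of the same size. Taking $d=75\lfloor n/225\rfloor$ completes the proof. ∎

## 6 Conclusion and discussion

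We have shown that the spherical-design oracle reproduces ball smoothing on non-differentiable convex objectives, with an error governed by the width of the subgradients and the logarithm of the semidefinite size. This gives a convergence theory for the non-smooth case raised in [1]. Proposition 9 shows that some restriction on the complexity of the objective is unavoidable.

Two limitations remain. First, a design of polylogarithmic strength has quasi-polynomially many points in high dimension, by the cardinality bound of [10]. Our results therefore give a deterministic and fully parallel substitute for smoothing, but they do not reduce the query count of randomised methods or give guarantees for $2$-designs. Second, we have not shown that the exponents in (10) are optimal. The rate $t^{-2/3}$ comes from the power $w^{3/2}$ in Lemma 3, and a better dimension-free approximation bound would improve both Theorem 7 and Theorem 10.

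## Appendix A Proofs of Section 2

*Proof of Lemma 1.* We first reduce any representation of a nonempty set to a strictly feasible one. Restrict $z$ to the affine hull of $\{z:\mathcal L(z)\succeq0\}$, and let $z_0$ be a relative interior point of this set. The kernel of $\mathcal L(z_0)$ is contained in that of $\mathcal L(z)$ for every feasible $z$, and hence for every $z$ in the affine hull. Compressing $\mathcal L$ to the range of $\mathcal L(z_0)$ gives a strictly feasible representation of order at most $m$.

By semidefinite duality under strict feasibility [25], an affine function $\ell(z)$ is nonnegative on the feasible set if and only if

$$\ell(z)=\langle\mathcal L(z),Q\rangle+c\quad\text{for all }z,\text{ for some }Q\succeq0\text{ and }c\ge0.\tag{A1}$$

*(i)* Apply this reduction to the epigraph of $F$, and write $\pi(z)=(y(z),s(z))$. For $v\in B_2$, choose $g(v)\in\partial F(v)$. The affine function $s(z)-F(v)-\langle g(v),y(z)-v\rangle$ is nonnegative on the feasible set and vanishes at a feasible point. So (A1) holds with $c=0$ and some $Q(v)\succeq0$.

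For $y\in B_2$, choose a feasible $z$ with $\pi(z)=(y,F(y))$, and put $P(y)=\mathcal L(z)$. This proves the identity in (5). All choices are from nonempty semialgebraic families, so they can be made semialgebraic and hence Borel. The Lipschitz bound gives $\langle P(y),Q(v)\rangle\le2L\|y-v\|\le8L$.

To normalise the factors, compress both families to the span of the ranges of the $Q(v)$. This preserves all the inner products. Some finite average of the $Q(v)$ is now positive definite, so the family $P(y)$ is bounded. Next, compress both families to the span of the ranges of the resulting $P(y)$, which again preserves the inner products. If this space is zero, take $P=Q=0$.

Otherwise, the closed convex hull of the $P(y)$ is compact and contains a positive definite matrix. Let $\bar P$ maximise the determinant on it. Replace $P$ by $\bar P^{-1/2}P\bar P^{-1/2}$ and $Q$ by $\bar P^{1/2}Q\bar P^{1/2}$, so that the maximiser becomes $I$. Optimality gives

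$$0\ge\frac{d}{ds}\Big|_{s=0}\log\det\bigl(I+s(P(y)-I)\bigr)=\operatorname{tr}P(y)-\operatorname{tr}I.$$

Hence $\operatorname{tr}P(y)\le m$. Since $I$ lies in the closed convex hull of the $P(y)$, we also have $\operatorname{tr}Q(v)=\langle I,Q(v)\rangle\le8L$. Padding with zeros restores the order $m$.

*(ii)* The inequality $h_C(y)\le s$ holds exactly when $s-\langle y,\pi(z)\rangle$ has the form (A1). This is a system of linear equations in $(y,s,Q,c)$, together with $\operatorname{diag}(Q,c)\succeq0$. It is a representation of size $m+1$. ∎

*Proof of Lemma 3.* Let $\mathcal P_n$ be the space of real polynomials of degree at most $n$. It is finite-dimensional, so distances to it are attained. Polynomials are dense in $L^4(\gamma)$ and $T_\rho$ contracts this space. It therefore suffices to bound the distance from $T_\rho h$ to $\mathcal P_n$ when $h$ is a polynomial.

By the Hahn–Banach theorem, this distance equals $\int(T_\rho h)\,\xi\,d\gamma$ for some $\xi$ that annihilates $\mathcal P_n$ and has $\|\xi\|_{L^{4/3}(\gamma)}\le1$. The function $\Psi(z)=\int(T_zh)\,\xi\,d\gamma$ is a polynomial that vanishes to order at least $n+1$ at $0$. By Proposition 2, $|\Psi|\le\|h\|_{L^4(\gamma)}$ on

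$$\Omega=\Bigl\{z:\Bigl|\arg\frac{1-z}{1+z}\Bigr|<\frac\pi3\Bigr\}.$$

With $w(z)=(1-z)/(1+z)$, the function

$$\psi(z)=\frac{1-w(z)^{3/2}}{1+w(z)^{3/2}}$$

maps $\Omega$ conformally onto the unit disc and fixes $0$. The Schwarz lemma gives

$$|\Psi(\rho)|\le\psi(\rho)^{n+1}\|h\|_{L^4(\gamma)}\le\exp(-2nw^{3/2})\,\|h\|_{L^4(\gamma)},$$

where the last step uses $(1-s)/(1+s)\le e^{-2s}$ for $s\in[0,1]$. ∎
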